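# The Price of a Scan in Fresh Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with little RAM can scan a stored database several times, or it can read a long stream once. We determine the worst-case rate of exchange between these options for classification with a known attribute distribution, counting memory and examples but not computation. Suppose a learner scans $m$ examples in a fixed order. Let $S$ be its number of scans times its bits of memory, and let $S^2\le m\le 2^{c_0S}$ for a small constant $c_0$. On any class of at most $2^S$ Boolean concepts, its accuracy can be matched, to within any constant, by a stream learner with $O(S)$ bits and $2^{O(\sqrt{S\log m})}$ examples. This exponent is optimal, and giving up a single scan can already cost the full amount. For every fixed $q$ we give a noise-free class under the uniform distribution that is learned with $q+1$ scans, but on which $q$ scans with $O(S)$ bits require $2^{\Omega(\sqrt{S\log m})}$ examples.

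**Keywords:** data streams, multi-pass learning, memory-sample tradeoffs, statistical queries

## 1. Introduction

There are two standard ways to learn from more data than fits in RAM. Disk-based systems such as SPRINT (Shafer et al., 1996) store a sample and scan it repeatedly. Stream systems look at each example once. Hulten, Domingos and Spencer (2005) argue for the second approach: when examples are plentiful, a fresh one can stand in for a second look at an old one. They justify this for learners that make their decisions by comparing averages.

A scanning learner need not work that way. It can use one scan to plan how it will treat those same examples in the next, and fresh examples will not fit the plan. Can a stream learner with comparable RAM always catch up, and how much data does it need?

We answer both questions for classification with a known attribute distribution. Let the scanning learner read $m$ examples in a fixed order, and let $S$ be its number of scans times its memory. For classes of at most $2^S$ Boolean concepts, and for $S^2\le m\le2^{c_0S}$, the worst-case number of examples needed by a stream learner with $2S$ bits is

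$$2^{\Theta(\sqrt{S\log m})}.$$

Section 2 proves the upper bound by a general conversion. It applies to any scanning learner and any bounded evaluation function, with or without noise, and produces a search that only estimates averages. Section 3 constructs a class that two scans learn easily and one scan does not. Section 4 extends the construction to every fixed number of scans and shows that it meets the upper bound. In the worst case, dropping one scan therefore costs as much as dropping all but one, up to a constant in the exponent. Sections 5 to 7 cover related work, open questions and conclusions.

## 2. A General Method for Replacing Scans with Data

Example spaces and model spaces are finite, and logarithms are base 2.

**Definition 1.** A *$q$-scan learner with $s\ge1$ bits* reads iid examples $z_1,\dots,z_m$, in this order, $q$ times. Its state after example $i$ of scan $t$ is $v_i^t\in\{0,1\}^s$, and $v_0^{t+1}=v_m^t$. The state $v_i^t$ is an arbitrary function of $i$, $t$, $z_i$ and $v_{i-1}^1,\dots,v_{i-1}^t$. The model returned is a function of $v_m^q$. These functions and the start state may depend on random bits, which are not charged. A *stream learner* has $q=1$.

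The dependence on earlier scans lets the learner keep unlimited notes beside each example. Our lower bounds allow such notes, and our algorithms do not use them.

Fix a known distribution $U$ of full support and a number $B\ge2$. A *source* is a distribution $P$ with $P\le BU$ pointwise. For classification with $B$ classes and a known attribute distribution, let $U$ label the attributes uniformly at random. Every labeling rule, noisy or not, is then a source.

Let $G(h,z)\in[0,1]$ evaluate model $h$ on example $z$, and let $G_P(h)$ be its mean under $P$. For a learner $A$, let $\operatorname{med}_A(P)$ be the largest $x$ such that $A$, run on $P$, returns a model with $G_P(h)\ge x$ with probability at least $1/2$. A *statistical query* of tolerance $\tau$ returns the $P$-mean of a chosen $[0,1]$-valued function to within $\tau$ (Kearns, 1998).

**Theorem 1.** *Let $A$ be a $q$-scan learner with $s$ bits and $m$ examples. Let $S=qs$ and $0<\epsilon,\delta<1$. There is an integer*

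$$R=(Bm/\epsilon)^{O(1)}\,2^{O(\sqrt{S\log(Bm)})}$$

*with the following properties.*

*(a) A deterministic procedure making at most $R$ statistical queries of tolerance $1/R$ returns, for every source $P$, a model with $G_P(h)\ge\operatorname{med}_A(P)-\epsilon$.*

*(b) If $P$ belongs to a known family of at most $2^N$ sources, $N\ge1$, a stream learner achieves the same with probability $1-\delta$. It uses $(R/\delta)^{O(1)}$ examples and $N+O(\log(NR/\delta))$ bits.*

### 2.1 What Scans Cannot Identify

Let $P_1,\dots,P_d$ have densities $L_\theta\le c$ with respect to a distribution $Q$, where $c\ge2$. Call them *nearly orthogonal* if $|\langle L_\theta-1,L_{\theta'}-1\rangle_Q|\le1/d$ for $\theta\ne\theta'$. The Gram matrix of the functions $L_\theta-1$ then has diagonal entries at most $c-1$, so its norm is at most $c$. With $\theta$ uniform, it follows that

$$\mathbb E_{z\sim Q}\big(\mathbb E_\theta F(\theta)(L_\theta(z)-1)\big)^2\le\frac cd\,\mathbb E_\theta F^2,\qquad \sum_\theta\langle\phi,L_\theta-1\rangle_Q^2\le c \tag{1}$$

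for every $F$ and every $\phi$ with $|\phi|\le1$.

**Proposition 1.** *Let $P_1,\dots,P_d$ be nearly orthogonal and let $\theta$ be uniform. Suppose a $q$-scan learner with $s$ bits reads $m$ examples from $P_\theta$ and outputs at most $J$ indices, $J\ge1$. With $S=qs$, its output contains $\theta$ with probability at most*

$$2^{17}qm^3c^6J\,2^{9\sqrt{S\log c}}\,d^{-1/5}.$$

**Proof.** Fix the random bits, and set

$$W=2^{\sqrt{S\log c}},\quad \lambda=\lceil\sqrt{S/\log c}\,\rceil+3,\quad \Lambda=16W^2d^{1/5},$$

$$\beta=e(2/\Lambda)^\lambda,\qquad \nu=mc^{\lambda+1}\Lambda/d.$$

The tuple $V_i^t=(v_i^1,\dots,v_i^t)$ is a function of $V_{i-1}^t$ and $z_i$. This defines a one-pass program $\Pi_t$ with at most $2^S$ states. Let $Q^t_{ij}(u,v)$ be the probability, under examples from $Q$, that $\Pi_t$ started in $u$ at time $i$ reaches $v$ at time $j$. Only pairs of positive probability matter.

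Omitting $t$, define $f_{ii}(\theta;u,u)=1$, $\tilde f=f\cdot1[f\le\Lambda]$, and

$$Q_{i,j+1}(u,v')\,f_{i,j+1}(\theta;u,v')=\sum_{(v,z)\to v'}Q_{ij}(u,v)\,Q(z)\,\tilde f_{ij}(\theta;u,v)\,L_\theta(z). \tag{2}$$

Then $f\le c\Lambda$. Moreover, $Q_{ij}f_{ij}$ is the $P_\theta$-probability of going from $u$ to $v$ with $f_{il}\le\Lambda$ at every intermediate time $l$.

*Step 1. If $Q_{ij}(u,v)\ge\beta$, then $H=\{\theta:f_{ij}(\theta;u,v)>\Lambda\}$ has fewer than $\nu d$ elements.*

Suppose otherwise. Let $\Psi_l(x)$ be one plus the average of $f_{il}(\theta;u,x)$ over $H$. For a state $x$ at time $l$, put

$$F(\theta)=\frac d{|H|}1_H(\theta)\tilde f_{il}(\theta;u,x),\qquad Y(z)=1+\frac{\mathbb E_\theta F(\theta)(L_\theta(z)-1)}{\Psi_l(x)}.$$

We have $F\le\Lambda/\nu$ and $1+\mathbb EF\le\Psi_l(x)$. Hence $0\le Y\le c$, $\mathbb E_QY=1$, and $1+\mathbb E_\theta FL_\theta(z)\le\Psi_l(x)Y(z)$. By (1), $\operatorname{Var}Y\le c\Lambda/(\nu d)$. For $0\le y\le c$,

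$$y^\lambda-1-\lambda(y-1)=(y-1)^2\sum_{n=0}^{\lambda-2}(\lambda-1-n)y^n\le c^\lambda(y-1)^2,$$

so $\mathbb EY^\lambda\le1+1/m$.

By (2) and Jensen's inequality, $\sum_xQ_{il}(u,x)\Psi_l(x)^\lambda$ therefore grows by a factor of at most $1+1/m$ per step. It starts at $2^\lambda$, so $\beta\Psi_j(v)^\lambda\le e2^\lambda$. This says $\Psi_j(v)\le\Lambda$, contradicting the definition of $H$.

*Step 2. Large values of $f$ are rare in the actual run.*

Call $(t,i,j)$ an *alarm* if $f^t_{ij}(\theta;V_i^t,V_j^t)>\Lambda$. We bound the probability that a given triple is an alarm and no alarm has a lexicographically smaller $(t,j)$.

Let $o_1$ be the start state. By induction on the scans, $(V_0^t,V_i^t,V_j^t)=(o,u,v)$ holds exactly when:

- $\Pi_t$ takes $o$ to $u$ on $(0,i]$;
- $\Pi_t$ takes $u$ to $v$ on $(i,j]$;
- $\Pi_{t-1}$ takes the first $t-1$ entries of $v$ to $(o_2,\dots,o_t)$ on $(j,m]$, which is vacuous if $t=1$.

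These conditions involve disjoint blocks of examples. Add to each block the absence of earlier alarms that start at its left end. The $P_\theta$-probabilities of the first and third are then at most $\Lambda$ times their $Q$-probabilities. That of the second, together with the alarm, is at most $c\Lambda1_H(\theta)$ times its $Q$-probability.

Average over $\theta$ and sum over $(o,u,v)$. Pairs with $Q_{ij}(u,v)<\beta$ have total probability at most $2^{2S}\beta$ under $Q^m$, and Step 1 covers the others. The result is at most $c\Lambda^3(\nu+2^{2S}\beta)$.

*Step 3. Conclusion.*

Without alarms, each value of $(V_0^q,V_m^q)$ has $P_\theta$-probability at most $\Lambda$ times its $Q$-probability. The success probability is thus at most

$$\Lambda J/d+qm^2c\Lambda^3(\nu+2^{2S}\beta).$$

Since $c^{\lambda+2}\le c^6W$, we have $c\Lambda^3\nu\le2^{16}mc^6W^9d^{-1/5}$. Since $\Lambda^{\lambda-3}\ge2^\lambda2^{2S}d^{1/5}$, we have $c\Lambda^32^{2S}\beta\le ecd^{-1/5}$. Adding the terms gives the bound. ∎

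### 2.2 The Search

The search maintains a guess $\hat P$ of the source. Proposition 1 implies that a short list of averages reveals whether the scanning learner can beat the best model for $\hat P$. Set $c=2mB$, $W=2^{\sqrt{S\log c}}$, and

$$d=1+\big\lceil(2^{23}qm^3c^7\epsilon^{-2}W^9)^5\big\rceil,\qquad \tau=\frac1{4cd}.$$

**Lemma 1.** *Let $\hat P$ be a source and let $\hat h$ maximize $G_{\hat P}$. There is a set $\mathcal T(\hat P)$ of at most $d$ functions into $[0,1]$ with the following property. If their means under a source $P$ are all within $4\tau$ of their means under $\hat P$, then $G_P(\hat h)\ge\operatorname{med}_A(P)-\epsilon$.*

**Proof.** Let $\alpha=1/(2m)$ and write $P'=(1-\alpha)P+\alpha U$. Put $Q=\hat P'$ and $L_P=P'/Q$, so that $L_P\le c$. Let $\mathcal B$ be the set of sources with $\operatorname{med}_A(P)\ge G_{\hat P}(\hat h)+\epsilon/2$.

Take $P\in\mathcal B$. Since $(P')^m\ge P^m/2$, with probability at least $1/4$ the learner $A$ run on $P'$ returns a model with $G_P(h)\ge G_{\hat P}(h)+\epsilon/2$. For such a model,

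$$\langle G(h,\cdot),L_P-1\rangle_Q\ge\epsilon/4. \tag{3}$$

Suppose $d$ members of $\mathcal B$ had nearly orthogonal densities $L_P$. By (1), each model satisfies (3) for at most $16c/\epsilon^2$ of them. Listing those members would identify the source with probability at least $1/4$. This contradicts Proposition 1, by the choice of $d$.

So a maximal subset of $\mathcal B$ with pairwise correlations $|\langle L_P-1,L_{P_0}-1\rangle_Q|\le1/d$ has fewer than $d$ members. Every $P\in\mathcal B$ has correlation above $1/d$ with some member $P_0$. For a member, take $P_0=P$ and use (3). That correlation equals $(1-\alpha)|\mathbb E_PL_{P_0}-\mathbb E_{\hat P}L_{P_0}|$.

Let $\mathcal T(\hat P)$ consist of the functions $L_{P_0}/c$ and $G(\hat h,\cdot)$. If all means agree to within $4\tau$, then $P\notin\mathcal B$ and $G_P(\hat h)\ge G_{\hat P}(\hat h)-\epsilon/2$. The claim follows. ∎

**Table 1: The search.** Here $\hat p=\hat P/U$.

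1. Let $\hat P=U$.
2. Query each $\phi\in\mathcal T(\hat P)$ with tolerance $\tau$.
3. If every answer is within $3\tau$ of $\mathbb E_{\hat P}\phi$, return $\hat h$.
4. Otherwise choose a violating $\phi$. Let $\sigma=1$ if its answer was too high, and $\sigma=-1$ if it was too low.
5. Replace $\hat p$ by the $L^2(U)$ projection of $\hat p+2\tau\sigma\phi$ onto the densities of sources, and go to step 2.

**Proof of Theorem 1(a).** By Lemma 1, any model returned is good enough. Let $p=P/U$. In step 5 we have $\sigma\langle\phi,p-\hat p\rangle_U\ge2\tau$, so the move lowers $\|p-\hat p\|_U^2$ by at least $8\tau^2-4\tau^2$. Projection onto a closed convex set containing $p$ does not raise it. It starts below $B$, so there are at most $B/(4\tau^2)$ moves, with at most $d$ queries per round. Since $q\le S$, this gives the stated $R$. ∎

### 2.3 Running the Search in Small Memory

The guess $\hat P$ and the history of answers are too large to store. We store only the name of a source that would have produced the same history.

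**Proof of Theorem 1(b).** Given offsets $o\in[0,1/R)^R$, answer the $i$th query by rounding its true mean down to the grid $o_i+\mathbb Z/R$. Each source then has one *canonical run* of the procedure in part (a).

Call $o$ *safe* for $P$ if every true mean in this run is more than $\gamma=\delta/(8R^2)$ from its grid. The $i$th query does not depend on $o_i$, so uniform offsets are unsafe with probability at most $\delta/4$. By Hoeffding's inequality and a union bound over the family, some list of $O(N/\delta^2)$ offset vectors has at most a $\delta/2$ fraction unsafe for each source.

The stream learner picks a random entry of this list. It stores the entry's index, the query number, a counter, and one member of the family whose canonical run agrees with the answers so far. That member determines the next query $\phi$.

The learner estimates $\mathbb E_P\phi$ from $O(\gamma^{-2}\log(R/\delta))$ fresh examples, incrementing the counter with probability $\phi(z)$ on each. The estimate is within $\gamma$ except with probability $\delta/(2R)$. It rounds the estimate and switches to any member whose run agrees with the extended history.

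With probability at least $1-\delta$, the offsets are safe and all estimates are accurate. The history is then the canonical run of $P$. A matching member always exists, and the final member determines the correct model. ∎

## 3. A Concept Class That Needs Two Scans

Let $\mathbb F\subset\mathbb K$ be fields of sizes $c=2^\ell$ and $2^k$, where $k=\kappa\ell$. Let $\operatorname{Tr}:\mathbb K\to\mathbb F$ be the trace, which is $\mathbb F$-linear and onto. Throughout this section,

$$\kappa\ge16,\qquad r\ge16\text{ is even},\qquad \kappa r\le2^{k/32}. \tag{4}$$

"Polynomial" means a polynomial over $\mathbb K$ of degree less than $r$.

A concept $\theta=(p,b)$ consists of a polynomial $p$ and a point $b\in\mathbb K$. An example consists of a uniform point $a$, a uniform polynomial $w$, and the label

$$y=\operatorname{Tr}\big(p(a)+w(b)\big).$$

For now labels lie in $\mathbb F$. Section 4 makes them binary.

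### 3.1 Learning with Two Scans

The term $\operatorname{Tr}p(a)$ cancels in suitable linear combinations of examples. The coefficients depend only on the short attributes $a$. One scan can therefore find the coefficients, and a second can apply them to the long attributes $w$.

**Table 2: The two-scan learner.**

1. In scan 1, store the points $a_i$ of the first $n=\kappa r+2\kappa$ examples.
2. From these points determine $2\kappa$ linearly independent vectors $\gamma_j\in\mathbb F^n$ with $\sum_i\gamma_{ji}\operatorname{Tr}p(a_i)=0$ for all $p$.
3. In scan 2, accumulate $W_j=\sum_i\gamma_{ji}w_i$ and $Y_j=\sum_i\gamma_{ji}y_i$.
4. Find $b$ with $\operatorname{Tr}W_j(b)=Y_j$ for all $j$.
5. From the next $\lceil4\kappa r/\delta\rceil$ examples store $(a,\,y-\operatorname{Tr}w(b))$, and fit the function $\operatorname{Tr}p$ to them.

**Proposition 2.** *For fixed $\delta>0$, this learner uses $O(\kappa r)$ examples and $O(\kappa kr)$ bits. It recovers $b$ and the labeling function with probability at least $1-\delta-2^{-k}$.*

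**Proof.** The functions $\operatorname{Tr}p$ form an $\mathbb F$-space of dimension at most $\kappa r$, so the $\gamma_j$ exist. They are recomputed from the stored points when needed, which gives the memory bound.

The $\gamma_j$ do not depend on the $w_i$, so the $W_j$ are independent uniform polynomials. The true $b$ passes step 4, and each other point passes with probability $c^{-2\kappa}=2^{-2k}$.

For step 5 we use the bound of Carlitz and Uchiyama (1957): if $P$ has degree less than $r$ and $\operatorname{Tr}_{\mathbb K/\mathbb F_2}P$ is not constant, then

$$\Big|\sum_a(-1)^{\operatorname{Tr}_{\mathbb K/\mathbb F_2}P(a)}\Big|\le r2^{k/2}.$$

Applied to a suitable $\mathbb F$-multiple of $p$, it shows that any nonzero function $\operatorname{Tr}p$ is nonzero on at least a quarter of $\mathbb K$. Until the fit is unique, each example thus lowers the dimension of the solution set with probability at least $1/4$. At most $4\kappa r$ examples are needed in expectation, and Markov's inequality finishes the proof. ∎

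### 3.2 Two Estimates

From here on, $U$ is the uniform distribution on triples $z=(a,w,y)$, and $\theta$ is uniform. Let

$$L_\theta(z)=c\cdot1[y=\operatorname{Tr}(p(a)+w(b))],\qquad \eta=2^{-k/16},\qquad \Lambda=2^{kr/10},\qquad \lambda=\kappa r/32.$$

Suppose $P$ is a uniform polynomial and each $\phi_x:\mathbb F\to[-\alpha_x,\alpha_x]$ has mean zero. Then

$$\mathbb E\Big(\sum_{x\in\mathbb K}\phi_x(\operatorname{Tr}P(x))\Big)^r\le\Big(4r\sum_x\alpha_x^2\Big)^{r/2}. \tag{5}$$

Indeed, the values $\operatorname{Tr}P(x)$ are uniform and $r$-wise independent, so the moment is the same as for independent terms. Symmetrization costs a factor $2^r$. The $r$th moment of a sum with random signs is at most $r^{r/2}$ times its variance to the power $r/2$.

**Lemma 2.** *(a) If $0\le F(p)\le\Lambda^3$, then for every $b$,*

$$\mathbb E_{z\sim U}\big|\mathbb E_pF(p)(L_{p,b}(z)-1)\big|\le\eta(\mathbb E_pF+1).$$

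*(b) If $F(p,b)\ge0$, $\mathbb E_\theta F\le\Phi$, and $\mathbb E_pF(p,b)\le2^{k/2}\Phi$ for every $b$, then*

$$\mathbb E_{z\sim U}\big(\mathbb E_\theta F(\theta)L_\theta(z)\big)^\lambda\le e^{\eta(\lambda+1)}\Phi^\lambda.$$

**Proof.** (a) Fix $w$, and let $\sigma(a,y)$ be the sign of the inner expectation. The average over $(a,y)$ equals $\mathbb E_pF(p)X(p)$, where

$$X(p)=\mathbb E_a\big[\sigma(a,\operatorname{Tr}(p(a)+w(b)))-\mathbb E_y\sigma(a,y)\big].$$

By (5) and (4), $\mathbb EX^r\le(16r2^{-k})^{r/2}\le2^{-3kr/8}$. Now use $X\le\eta+\eta(X/\eta)^r$ and $\Lambda^3\eta^{-r}2^{-3kr/8}\le1$.

(b) Assume $\Phi>0$, and put $Y=1+\mathbb E_\theta F(L_\theta(z)-1)/\Phi$. Then $0\le Y\le c$ and $\mathbb E_\theta FL_\theta(z)\le\Phi Y$.

For fixed $(a,y)$, the variable $Y-1$ is a sum over $b$ of mean-zero functions of $\operatorname{Tr}w(b)$. They are bounded by $\alpha_b=c2^{-k}\mathbb E_pF(p,b)/\Phi$, and $\sum_b\alpha_b^2\le c^22^{-k/2}$. By (4), $4rc^2\le2^{k/4}$. So (5) gives $\mathbb E(Y-1)^r\le2^{-kr/8}$, and hence $\Pr[Y>1+\eta]\le2^{-kr/16}$. Since $c^\lambda=2^{kr/32}$,

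$$\mathbb EY^\lambda\le e^{\eta\lambda}+2^{-kr/32}\le e^{\eta(\lambda+1)}.\qquad∎$$

### 3.3 The Lower Bound for One Scan

In the *real* experiment, examples are labeled by a uniform $\theta$. In the *null* experiment, they are drawn from $U$ independently of $\theta$.

**Proposition 3.** *Assume (4). Let a stream learner use $M\le\kappa kr^2/640$ bits and $T\ge1$ examples, and let $v_T$ be its final state. The laws of $(b,v_T)$ in the two experiments differ by at most $7T^42^{-k/16}$ in total variation.*

Storing the whole sample of Proposition 2 takes $O(\kappa kr^2)$ bits, so the memory threshold is optimal up to a constant. For instance, take $\ell=1$, $n=kr$ and $k\approx\log^2n$. Two scans of $O(n)$ examples, each about $n$ bits long, then need only $O(n\log^2n)$ bits. One scan needs $\Omega(n^2)$ bits or $n^{\Omega(\log n)}$ examples.

The proof combines two facts. While the learner knows little about $\theta$, even three snapshots of its memory reveal almost nothing about $b$. And while such snapshots reveal almost nothing about $b$, knowledge about $\theta$ is expensive to store.

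Fix the random bits. We may assume $7T^4\eta<1$, and then (4) gives $T\eta(\lambda+1)\le1$. Let $U_{ij}(u,v)$ and $P^\theta_{ij}(u,v)$ be the probabilities of moving from state $u$ at time $i$ to state $v$ at time $j$, under $U$ and under $\theta$. Write $\rho_{ij}(\theta;u,v)=P^\theta_{ij}(u,v)/U_{ij}(u,v)$.

An interval $(i,j]$ is *heavy* in a run if $\rho_{ij}(\theta;v_i,v_j)>\Lambda$. Let $\mathcal E_t$ be the event that no interval ending by time $t$ is heavy. For $t\le0$ this event always holds.

**Lemma 3.** *For $i\le l\le j$ and any function $\psi(b,v_i,v_l,v_j)\in[0,1]$,*

$$\mathbb E_{\rm real}[\psi\,1_{\mathcal E_{j-1}}]\le\mathbb E_{\rm null}\psi+2j\eta.$$

**Proof.** Let $s_t=(v_{\min(i,t)},v_{\min(l,t)},v_t)$, and write $s_{t+1}=s_t\circ z_{t+1}$. Let $\psi_t(b,s_t)$ be the null conditional expectation of $\psi$. Put $A_t=\mathbb E_{\rm real}[\psi_t1_{\mathcal E_{t-1}}]$, so that $A_0=\mathbb E_{\rm null}\psi$. Define

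$$F_{b,s}(p)=\frac{\Pr_\theta[s_t=s,\ \mathcal E_t]}{\Pr_U[s_t=s]}.$$

Without the event $\mathcal E_t$, this ratio is a product of three ratios $\rho$, by the Markov property. With it, the numerator vanishes unless all three are at most $\Lambda$. Thus $F_{b,s}\le\Lambda^3$. Since $\mathcal E_t\subseteq\mathcal E_{t-1}$,

$$A_{t+1}-A_t\le\sum_s\Pr_U[s_t=s]\;\mathbb E_b\,\mathbb E_{z\sim U}\Big[\psi_{t+1}(b,s\circ z)\,\mathbb E_pF_{b,s}(p)(L_\theta(z)-1)\Big].$$

By Lemma 2(a), this is at most $\eta(\Pr_{\rm real}[\mathcal E_t]+1)\le2\eta$. Sum over $t<j$. ∎

**Lemma 4.** *For $i<j$, the real probability that $\mathcal E_{j-1}$ holds and $(i,j]$ is heavy is at most $5T^2\eta$.*

**Proof.** Let $\beta=\eta2^{-M}/(c\Lambda)$. For each pair $(u,v)$ with $U_{ij}(u,v)\ge\beta$, we make the following definitions, all of which depend on that pair. Start with

$$H=\{\theta:\rho_{ij}(\theta;u,v)>\Lambda\},\qquad F_i(\theta;u)=P^\theta_{0i}(v_0,u)\,1_H(\theta).$$

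For states $x$ reachable from $u$ at time $l$, let

$$\Phi_l(x)=\mathbb E_\theta F_l(\theta;x),\qquad B_l(x)=\{b:\mathbb E_pF_l(p,b;x)>2^{k/2}\Phi_l(x)\},$$

and define $F_{l+1}$ by

$$U_{i,l+1}(u,x')F_{l+1}(\theta;x')=\sum_{(x,z)\to x'}U_{il}(u,x)\,U(z)\,F_l(\theta;x)\,1[b\notin B_l(x)]\,L_\theta(z).$$

By induction, $U_{ij}(u,v)\Phi_j(v)$ is the real probability that $v_i=u$, $v_j=v$, $\theta\in H$, and $b\notin B_l(v_l)$ for all $i\le l<j$. We split the event in the lemma into three cases, using the sets defined for the pair $(v_i,v_j)$.

*Case 1: $U_{ij}(v_i,v_j)<\beta$.* On $\mathcal E_{j-1}$ we have $\rho_{i,j-1}\le\Lambda$, and $L_\theta\le c$ always. Given $\theta$ and $v_i$, each such value of $v_j$ therefore contributes at most $c\Lambda\beta$. There are at most $2^M$ values, so the total is at most $\eta$.

*Case 2: $U_{ij}(v_i,v_j)\ge\beta$ and $b\in B_l(v_l)$ for some $i\le l<j$.* This set is determined by $(v_i,v_l,v_j)$. By Markov's inequality it contains at most a $2^{-k/2}$ fraction of $\mathbb K$. In the null experiment $b$ is independent of the states. Lemma 3 bounds the total by $T(2^{-k/2}+2T\eta)\le3T^2\eta$.

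*Case 3: neither holds.* Apply Lemma 2(b) to $F_l\cdot1[b\notin B_l]$. With Jensen's inequality, it shows that $\sum_xU_{il}(u,x)\Phi_l(x)^\lambda$ grows by a factor of at most $e^{\eta(\lambda+1)}$ per step. Hence

$$\Phi_j(v)\le(e/\beta)^{1/\lambda}\Phi_i(u).$$

Since $\log(e/\beta)\le M+kr/8$, the factor is at most $2^{kr/20+k/4}\le\eta\Lambda$. Also $1_H\le\rho_{ij}/\Lambda$. This case therefore has probability at most

$$\sum_{u,v}U_{ij}(u,v)\Phi_j(v)\le\eta\sum_{u,v}\mathbb E_\theta\big[P^\theta_{0i}(v_0,u)P^\theta_{ij}(u,v)\big]\le\eta.\qquad∎$$

**Proof of Proposition 3.** If some interval is heavy, consider one that ends first. Lemma 4 and a union bound show that $\mathcal E_T$ fails with probability at most $5T^4\eta$. By Lemma 3, every $\psi(b,v_T)\in[0,1]$ then satisfies

$$\mathbb E_{\rm real}\psi\le\mathbb E_{\rm null}\psi+2T\eta+5T^4\eta.\qquad∎$$

## 4. The Price of Each Scan

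**Theorem 2.** *For every $q\ge1$ there is $c_q>0$ with the following property. Let $S\ge2$, $m\ge S^2$ and $S\le M\le c_qS^2/\log m$. There is a class of at most $2^S$ Boolean concepts, with uniformly distributed binary attributes and no noise, such that:*

*(a) A learner with $q+1$ scans of $m$ examples and at most $S/(q+1)$ bits identifies every concept with probability at least $0.9$.*

*(b) Every $q$-scan learner with $M$ bits and at most $2^{c_qS\sqrt{(\log m)/M}}$ examples has expected error at least $2^{-q-2}$ on some concept.*

*Examples have at most $S$ bits if $q=1$, and $O_q(M)$ bits otherwise.*

We build classes $\mathcal C_1,\dots,\mathcal C_q$ from parameters satisfying (4) and $M\le\kappa kr^2/640$. The parameters are chosen in Section 4.3.

### 4.1 The Classes

An attribute vector of $\mathcal C_1$ is $(e,y',a,w)$, with $e$ a bit and $y'\in\mathbb F$. Let $y$ be the label from Section 3, written as $\ell$ bits. The new label is $1[y=y']$ if $e=0$, and the first bit of $y$ if $e=1$.

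Each example from Section 3 can be converted into an example of $\mathcal C_1$ using random bits. Conversely, positive examples with $e=0$ occur with probability $2^{-\ell-1}$, and each supplies an example from Section 3.

Each later class hides the previous one behind a key $b$ that takes two scans to find. A *strong $(k_0,\eta)$-extractor* is a function $\operatorname{Ext}(u,b)$ such that $(b,\operatorname{Ext}(u,b))$ is within $\eta$ of uniform whenever $u\in\{0,1\}^n$ has min-entropy at least $k_0$ and $b$ is uniform and independent of $u$. Such functions exist with seed length $\log n+2\log(1/\eta)+O(1)$ and output length $k_0-2\log(1/\eta)-O(1)$ (Vadhan, 2012, Chapter 6).

Let $\mathcal C_j$ have $D_j$ attributes. Take $n=M+D_j+2k$ and $k_0=D_j+k$. If $k$ is large and $\log n\le k/2$, there is such an extractor with seed $b\in\mathbb K$ and output $(\pi,\pi')\in\{0,1\}^{D_j}\times\{0,1\}$.

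A concept of $\mathcal C_{j+1}$ is a pair $(\theta,f)$, with $\theta=(p,b)$ and $f\in\mathcal C_j$. Its attributes are $(e',x',u,x)$, where $e'$ is a bit, $x'\in\{0,1\}^{D_1}$, $u\in\{0,1\}^n$ and $x\in\{0,1\}^{D_j}$.

- If $e'=0$, the label is the one that $\theta$ gives $x'$ in $\mathcal C_1$.
- If $e'=1$, the label is $f(x\oplus\pi)\oplus\pi'$, where $(\pi,\pi')=\operatorname{Ext}(u,b)$.

The class $\mathcal C_j$ can be learned in $j+1$ scans. For $j=1$ this follows from Proposition 2. For $\mathcal C_{j+1}$, split the database into two parts. Scans 1 and 2 of the first part recover $b$ and the labeling for $e'=0$. Since $b$ is known when scan 2 reaches the second part, scans $2,\dots,j+2$ of that part can learn $f$.

Give each stage a small enough constant failure probability. For $k$ large, we obtain a constant $A=A(q)\ge1$ such that $\mathcal C_q$ is identified with probability $0.9$ from $A2^\ell\kappa r$ examples, with scans times memory at most $A\kappa kr$. Enlarging $A$, we may assume that $A\kappa kr$ also bounds $\log|\mathcal C_q|$ and $D_1+1$.

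### 4.2 Removing the First Scan

Fix $T\ge1$ and let $\gamma=7(T+1)^4\eta$. Let $\operatorname{err}_j$ be the least expected error of a $j$-scan learner with $M$ bits and $T$ examples, on a concept of $\mathcal C_j$ with uniformly random parameters.

**Lemma 5.** $\operatorname{err}_j\ge2^{-j-1}-4T\gamma$.

**Proof.** For $j=1$, run the learner on converted examples from Section 3. Append one step that records whether the next example has $e=1$ and is misclassified. In the null experiment this has probability $1/4$. Proposition 3 gives $\operatorname{err}_1\ge1/4-\gamma$.

It remains to show $\operatorname{err}_j\le2\operatorname{err}_{j+1}+4T\gamma$. Take an optimal $(j+1)$-scan learner $\mathcal A$ for $\mathcal C_{j+1}$, which we may assume deterministic.

*An encoding.* For fixed $\theta$, encode $z\in\{0,1\}^{D_j+1}$ as an example $Z$ as follows. Draw $e',x',u$ uniformly. If $e'=0$, draw $x$ uniformly and label by $\theta$. If $e'=1$, let the pair consisting of $x$ and the label be $z\oplus\operatorname{Ext}(u,b)$. A random example of $f$ is thereby encoded as a random example of $(\theta,f)$.

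Let $R_{i,z}(v,\cdot)$ be the law of the next state when the first scan of $\mathcal A$, in state $v$, reads an encoding of $z$ at step $i$. Let $\bar R_i$ be its average over uniform $z$, and put

$$\Delta_i(v,b)=\mathbb E_{z\text{ uniform}}\operatorname{TV}\big(R_{i,z}(v,\cdot),\bar R_i(v,\cdot)\big).$$

Only the branch $e'=1$ contributes, so $\Delta_i$ depends on $\theta$ only through $b$.

In that branch, with $z$ uniform, the remaining attributes and the label are all uniform. Condition on the next state and on every part of $Z$ except $u$. There are at most $2^M$ states, so $u$ retains min-entropy $n-M-k=k_0$ except with probability $2^{-k}$. By the extractor property, on average over $b$, the pair consisting of $z$ and the next state is within $\eta+2^{-k}$ of independent. The branch has probability $1/2$, so

$$\mathbb E_b\,\Delta_i(v,b)\le\eta\quad\text{for every fixed }v. \tag{6}$$

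*A $j$-scan learner for $\mathcal C_j$.* Using only random bits, draw $\theta$ and a trajectory $v_0,\dots,v_T$ with transitions $\bar R_i$. On reading $z_i$, encode it as $Z_i$, conditioned on $Z_i$ taking $v_{i-1}$ to $v_i$. If that is impossible, use any example. The same random bits are used in every scan, so $Z_i$ does not change. Starting from $v_T$, run scans $2,\dots,j+1$ of $\mathcal A$ on the $Z_i$.

In a true run of $\mathcal A$, the trajectory has transitions $R_{i,z_i}$. Given $\theta$, the trajectory and the $z_i$, the encodings have the same law as in our simulation. The law of $z_i$ is at most twice the uniform law. Coupling the two trajectories step by step therefore bounds the total variation between the experiments by

$$2\sum_i\mathbb E\,\Delta_i(v_{i-1},b),$$

where the expectation is over the simulated trajectory.

That trajectory is the run of a randomized stream learner on examples of $\theta$ alone, since its examples with $e'=1$ have uniform labels. By Proposition 3, $(b,v_{i-1})$ is within $\gamma$ of an independent pair with $b$ uniform. With (6), the total variation is at most $2T(\eta+\gamma)\le4T\gamma$.

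To classify $x$, draw $x'$ and $u$ uniformly, apply the model of $\mathcal A$ to $(1,x',u,x\oplus\pi)$, and add $\pi'$. The expected error is that of the model conditioned on $e'=1$, which is at most twice its overall error. This proves the recurrence, and the lemma follows by induction. ∎

### 4.3 The Rate of Exchange

**Proof of Theorem 2.** Let $\ell=\lfloor\frac12\log m\rfloor$. Let $r$ be the least even integer that is at least $2560AM/S$, and let

$$\kappa=\big\lfloor\sqrt{S/(A\ell r)}\big\rfloor.$$

Taking $c_q$ small makes $\kappa$ larger than any required constant. Then $S/4\le A\kappa kr\le S$, which gives $\kappa kr^2\ge640M$ and $A2^\ell\kappa r\le m$.

Also $\kappa r\le S<2^{\ell+1}\le2^{k/32}$, so (4) holds. All attribute lengths are $O_q(M)$, and $M\le m$, so their logarithms are at most $k/2$. The extractors therefore exist, and Section 4.1 proves part (a).

For part (b), let $T\le2^{k/100}$. Then $4T\gamma\le448\cdot2^{-k/80}\le2^{-q-2}$, and Lemma 5 applies. Finally, $k=\kappa\ell=\Theta_q(S\sqrt{(\log m)/M})$. ∎

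**Corollary 1.** *Fix $q\ge1$ and $C\ge2$, and let $\epsilon=2^{-q-4}$. Let $S\ge2$ and $S^2\le m\le2^{c_0S}$, where $c_0=c_0(q,C)>0$ is small enough. Consider all classes of at most $2^S$ Boolean concepts, each with a known attribute distribution, that can be identified with probability $0.9$ using $q+1$ scans of $m$ examples and $S/(q+1)$ bits. In the worst case over these classes, the number of examples that a $q$-scan learner with $CS$ bits needs to reach error $\epsilon$ with probability $1-\epsilon$ is*

$$2^{\Theta(\sqrt{S\log m})}.$$

*The same holds if the first learner may make any number of scans, with scans times memory at most $S$, and the second is a stream learner. The constants depend only on $q$ and $C$.*

**Proof.** Apply Theorem 1(b) with $B=2$, $N=S$ and accuracy as the evaluation function. The resulting stream learner uses $2^{O(\sqrt{S\log m})}$ examples and $S+O(\sqrt{S\log m})\le2S$ bits. Conversely, a successful learner has expected error at most $2\epsilon<2^{-q-2}$. Theorem 2 with $M=CS$ gives the lower bound in both versions. ∎

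The construction also bears on CVFDT (Hulten et al., 2005), which keeps a window on disk and sees each example as it enters and as it leaves. That access pattern can carry out Table 2 for one level after another, on successive stretches of the stream. A single sweep with such a window therefore learns $\mathcal C_q$ with $O_q(S)$ bits and $O_q(m)$ examples, while $q$ full scans remain subject to Theorem 2(b).

## 5. Related Work

### 5.1 Bounded Memory and Statistical Queries

Steinhardt, Valiant and Wager (2016) convert statistical query learners into stream learners. In our notation their conversion takes $O(N\log R)$ bits. This is too much for Corollary 1, which needs the additive bound of Section 2.3. That section uses randomized rounding as in Impagliazzo et al. (2022), and the reduction of random bits due to Newman (1991).

The closest predecessor of Theorem 1 is due to Gonen, Lovett and Moshkovitz (2020). For one-pass realizable learning with $s$ bits, they bound the statistical query dimension under nearby distributions by $\max(\mathrm{poly}(m/\epsilon),2^{O(\sqrt s)})$. Theorem 1 allows any number of scans and matches the given learner on every source. Its use of maximal nearly orthogonal families follows Szörényi (2009), and the repeated correction of a guessed source follows Feldman (2017).

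### 5.2 Multiple Passes

Raz (2016) proved that one-pass parity learning needs quadratic memory or exponentially many examples. The high-moment potentials in Proposition 1 and Lemma 4, and the truncation of large likelihood ratios, come from Raz (2017) and Garg, Raz and Tal (2018).

Lower bounds for two passes are due to Garg, Raz and Tal (2019), and for constantly many passes to Lyu et al. (2023). The preprint *Parity Learning Beyond Constant Passes* (arXiv:2612.46031) determines the tradeoff for parities with polynomially many passes. Proposition 1 is a bound of the same kind for nearly orthogonal sources, and we claim no novelty for its consequence for parities.

Those works show that hardness persists when passes are added. Proposition 3 must instead fail for two scans, and it does because Lemma 3 needs each point $a$ to be fresh. That lemma is an extractor argument in the manner of Nisan and Zuckerman (1996). The additional idea here is to use it to justify a truncation that depends on a *later* memory state.

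Dandi et al. (2024) show that reusing batches helps gradient descent, which compares particular algorithms. Chen, Papadimitriou and Peng (2022) show that revisiting a sequence of different tasks saves memory. We know of no published result that determines the rate in Corollary 1.

The cancellation in Table 2 is a finite-field form of partialling out (Frisch and Waugh, 1933). Section 4 combines round elimination (Miltersen et al., 1998) with the encoding used in forward-secure storage (Dziembowski, 2006).

## 6. Future Work

Our bounds match when the restricted learner has a constant multiple of $S$ bits. For larger $M$, we do not know whether the exponent $S\sqrt{(\log m)/M}$ in Theorem 2 is the largest possible. For $q\ge2$ our hard examples are longer than the learner's memory, and it would be good to shorten them.

Theorem 1 assumes a known reference distribution and a fixed scan order. It does not cover sorting or reshuffling the database, and it gives no bound on computation. Removing any of these restrictions would bring it closer to the automatic scaling tool proposed by Hulten et al.

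## 7. Conclusion

For finite concept classes with a known attribute distribution, fresh data can replace repeated scans, and estimating averages is enough to make the replacement. In the range of Corollary 1, the worst-case cost is $2^{\Theta(\sqrt{S\log m})}$ examples. No other method with comparable memory improves the order of this exponent, even if it gives up just one of a fixed number of scans.
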